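# Quorum: Many-Class Weak Supervision Under a Matching Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision replaces hand labels with the votes of labeling functions (LFs), whose quality must be learned from unlabeled data. With $k$ classes, existing finite-sample guarantees assume well-conditioned confusion matrices or well-separated classes, or have a cost exponential in $k$. However, rules that fire for one class and otherwise abstain need not meet either assumption. We show that a combinatorial condition is enough. Suppose that $p$ conditionally independent LFs form three views. Suppose also that, in each view, the classes close to any given class can be matched to disjoint sets of LFs, each carrying a large enough constant amount of evidence. If every class has probability at least $1/\mathrm{poly}(k)$, then polynomially many unlabeled examples determine the class balance and all class-specific accuracies. In particular, $O(1/\gamma^2)$ LFs per class suffice for every $k$, if each fires on its own class with probability at least $\gamma$ higher than on any other. For binary LFs with known views and evidence measured by firing rates, we present Quorum, which uses $p^{O(\log k)}$ time and samples at fixed accuracy. A statistical query lower bound matches this exponent over the models covered. We also show that the class balance may not be identifiable from moments of order $o(\log k)$.

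## 1 INTRODUCTION

Weak supervision builds training sets by combining noisy, user-written labeling functions (Ratner et al., 2016). Its central step is to learn a label model without seeing any label. For two classes, Firebolt (Kuang et al., 2022) learns the class balance and class-specific accuracies from triplets of conditionally independent LFs. Those LFs may be *unipolar*, voting for a single class or abstaining, and their quality need only be better than random guessing.

Many classes are harder. A unipolar LF reveals one bit, and it may fire on the other $k-1$ classes at $k-1$ different unknown rates. Firebolt proposes a reduction to binary problems. But the negative class of a one-vs-all problem is a mixture, so the LFs are no longer independent within it. Spectral methods avoid this reduction by assuming that the matrix of firing rates has $k$ large singular values. Yet LFs that each clearly favor their own class can have a firing-rate matrix of rank $O(\log k)$.

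One remedy is to write $\Omega(\log k)$ LFs per class, so that the votes nearly reveal each label. With a constant number per class this is impossible: even the true posterior can have accuracy $O(1/k)$. We ask whether the label model can still be learned without an exponential cost in $k$.

Our contributions, all for conditionally independent LFs, are as follows:

- We introduce a matching condition on a set of LFs. Under it, the $k$ class-conditional vote distributions have condition number $O(k^{5/2})$. This is a quantitative counterpart of the counting criteria for exact identifiability of Gordon and Schulman (2022) and Lovitz and Petrov (2023).
- With three matched views, the sample complexity is polynomial in $k$, $p$, the number of vote values, and the inverse of the smallest class probability $\pi_{\min}$. This covers $O(1/\gamma^2)$ unipolar LFs per class with margin $\gamma$. The estimator behind this bound is not computationally efficient.
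- For binary LFs with three known views that are matched in firing rates, Quorum uses $p^{O(\log(1/\pi_{\min}))}$ time and samples at fixed accuracy. This also covers the unipolar case above.
- We prove three lower bounds. Statistical query algorithms need $p^{\Omega(\log k)}$ resources on some matched models. Moments of order $\Omega(\log k)$ are needed even for unipolar LFs. Finally, the number of LFs per class must grow as the margin shrinks if the exponent of $k$ is to stay bounded.

Related work and all remaining proofs are in the appendix.

## 2 BACKGROUND

### 2.1 Weak Supervision with Many Classes

Each example has an unobserved label $y\in[k]$, where $k\ge2$, and observed votes $\lambda=(\lambda_1,\dots,\lambda_p)$. A label model is fitted to i.i.d. vote vectors. Its posterior supplies probabilistic labels for an end model.

### 2.2 Labeling Functions (LFs)

**Types of LFs.** An LF takes at most $q$ values, one of which may be abstention. A *binary* LF takes values in $\{0,1\}$, and its firing rate on class $c$ is $M_{jc}=\mathrm P(\lambda_j=1\mid y=c)$. A unipolar LF is a binary LF for which 1 is a vote for a target class and 0 is abstention.

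**Definition 1.** *A unipolar LF $j$ with target $c$ has margin $\gamma>0$ if $M_{jc}\ge M_{jo}+\gamma$ for all $o\ne c$.*

For two classes, a positive margin means being better than random guessing. For more classes it is a stronger requirement. Some strengthening is needed, since LFs that are better than random can still treat two classes identically.

## 3 WEAK SUPERVISION WITH QUORUM

We describe the model (Section 3.1), the learning algorithm (Section 3.2), and inference (Section 3.3). Section 3.4 gives settings covered by our assumption.

### 3.1 Label Model

**Problem Formulation.** Class $c$ has probability $\pi_c\ge\pi_{\min}>0$, so $\pi_{\min}\le1/k$. Given $y=c$, the votes are independent with laws $P_{jc}$. Write
$$P_c=\bigotimes_j P_{jc},\qquad P=\sum_c\pi_cP_c.$$
Let $\mathbb E_c$ denote expectation under $P_c$, and let $P_c^V$ be its marginal on $V\subseteq[p]$. The error of another $k$-class model $(\pi',P'_1,\dots,P'_k)$ is
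$$\mathrm{err}=\min_{\sigma}\ \max\Big\{\sum_c|\pi_c-\pi'_{\sigma(c)}|,\ \max_c\|P_c-P'_{\sigma(c)}\|_1\Big\},$$
where $\sigma$ ranges over permutations of the classes.

**Evidence.** We measure the evidence that a set $B$ of LFs carries about two classes by
$$h_B(c,o)=\sum_{j\in B}\sum_v\Big(\sqrt{P_{jc}(v)}-\sqrt{P_{jo}(v)}\Big)^2,\qquad \Delta_B(c,o)=\sum_{j\in B}(M_{jc}-M_{jo})^2.$$
The second quantity is defined for binary LFs, and $\Delta_B\le h_B$. Each LF contributes at most 2 to $h$ and at most 1 to $\Delta$.

**Assumptions.** Fix the absolute constant $C_0=2\cdot10^5$, which we have not optimized. Put $\Theta=C_0\log(1/\pi_{\min})$.

**Definition 2.** *Let $d\in\{h,\Delta\}$, and call a set $V$ of LFs a view. The rivals of class $c$ in $V$ are the classes $o\ne c$ with $d_V(c,o)<\Theta$. The view is $d$-matched if, for every $c$, its rivals can be assigned pairwise disjoint sets $B_o\subseteq V$ with $d_{B_o}(c,o)\ge C_0$.*

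The sets $B_o$ may depend on $c$, and the learner need not know them. Nothing is assumed about how other classes behave on $B_o$. A $\Delta$-matched view is also $h$-matched.

### 3.2 Learning the Label Model

Quorum takes binary LFs split into three views. It learns a similarity between vote vectors, builds features from it, and decomposes the third moments of those features. Let $t=\lceil12\log_2(1/\pi_{\min})\rceil$.

**Learning a Similarity.** Fix a view $V$. Let $x,x'\in\{0,1\}^V$ be the votes on two independent examples, and put $z=x-x'$. Write $z^S=\prod_{j\in S}z_j$ and $\phi(z)=(z^S)_{|S|=t}$. For a positive semidefinite matrix $\Lambda$, define
$$s_\Lambda(z)=\big(1-\phi(z)^\top\Lambda\phi(z)\big)_+\in[0,1].$$
Let $\bar s_\Lambda(z)$ be the maximum of $s_\Lambda(z')$ over all $z'\in\{-1,0,1\}^V$ that differ from $z$ in at most $2t$ places. Quorum approximately minimizes the convex function
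$$\mathcal L(\Lambda)=\mathbb E\,\bar s_\Lambda(x-x')+16\operatorname{tr}\Lambda.\tag{1}$$
The penalty keeps examples of the same class similar, while the loss makes examples of distant classes dissimilar.

**Building Features.** Let $x^{J\leftarrow u}$ be $x$ with its coordinates in $J$ overwritten by $u$. For a reference example $x'$, the features are
$$x\ \mapsto\ x^S\,s_{\hat\Lambda}\big(x^{J\leftarrow u}-x'\big),\qquad S\subseteq J\subseteq V,\quad |J|\le2t,\quad u\in\{0,1\}^J.\tag{2}$$

> **Algorithm 1** Label Model Learning
>
> **Input:** unlabeled votes, $k$, $\pi_{\min}$, views $V_1,V_2,V_3$, and accuracy $\epsilon$.
>
> 1. For each view, find $\hat\Lambda\succeq0$ with $\mathcal L(\hat\Lambda)\le\min\mathcal L+p^{-t}$.
> 2. For each view $V_i$, draw $\lceil2\pi_{\min}^{-1}\log(300k)\rceil$ fresh reference examples. Let $\psi_i$ list their features (2), the constant 1, and the votes in $V_i$.
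> 3. Estimate $\mathbb E[\psi_1\otimes\psi_2\otimes\psi_3]$ on fresh data and decompose it into $k$ rank-one terms.
> 4. From each term, read $\pi_c$ at the entry with three constant features. Read $\pi_cM_{jc}$ at the entry with $\lambda_j$ and two constant features.
>
> **Output:** $\hat\pi$ and $\hat M$, clipped and normalized.

### 3.3 Inference

Probabilistic labels follow from Bayes' rule in $O(pk)$ time per example. After the classes are aligned, their expected $\ell_1$ distance from the true posterior is at most $4\,\mathrm{err}$. Indeed, the joint laws of $(y,\lambda)$ are within $2\,\mathrm{err}$, and conditioning at most doubles the expected distance.

### 3.4 Implication and Extension

Unipolar LFs give matched views by taking $B_o$ to be the LFs written for class $o$. At the other extreme, a view is matched if all classes are far apart, because there are then no rivals.

LFs that vote for sets of classes lie between these cases. Suppose that, for every class $c$ and every set $S$ of its rivals, at least $\lceil C_0/\gamma^2\rceil|S|$ LFs in the view have a gap of at least $\gamma$ between $c$ and some member of $S$. Then the view is $\Delta$-matched by Hall's theorem.

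Theorems 1 and 2 below also allow independent groups of dependent LFs, with each group treated as one multi-valued LF.

## 4 THEORY

**Conditioning of a Matched View.** Our main result says that signed combinations of the classes cannot nearly cancel.

**Theorem 1.** *If $V$ is $h$-matched, then for all $w\in\mathbb R^k$,*
$$\Big\|\sum_cw_cP_c^V\Big\|_1\ \ge\ \frac{\|w\|_\infty}{24\,k^{5/2}}.$$

To isolate a class, one can multiply one factor per rival, each with mean zero under that rival. This product has the right means but can have exponential variance. We give each rival two independent statistics, which turns the product into an inner product of two independent random vectors. Their means span at most $k$ dimensions, so projecting onto that span removes almost all the noise. A likelihood ratio test on the remaining LFs controls what is left.

**Example 1.** Exact linear independence does not give such a bound. Let $Q_i$ be the product law in which LFs $1,\dots,i-1$ never fire and all others fire with probability $1/2$. Let $P_i$ agree with $Q_i$, except that LF $i$ always fires. Then $P_i=2Q_i-Q_{i+1}$, so
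$$\Big\|\sum_{i\le N}2^{-i}P_i-Q_1\Big\|_1=2^{-N}.$$
Take two such chains on disjoint LFs, with common $Q_1$, and subtract. This gives $k=2N$ classes, each with one LF of margin $1/2$, and a combination with $\|w\|_\infty=1/2$ and norm at most $2^{1-k/2}$. The classes are nevertheless linearly independent, as the tests $\prod_{o\ne c}(1-\lambda_o)$ show. By Theorem 1, a constant factor more such LFs makes the exponential bound polynomial.

**Label Model Parameter Estimation Error.** Any model that fits the votes has nearly correct parameters.

**Theorem 2.** *Suppose that the LFs can be partitioned into three $h$-matched views. Every $k$-class model with conditionally independent LFs and vote distribution $P'$ satisfies*
$$\mathrm{err}\le O\big(k^{13}\pi_{\min}^{-2}\big)\,\|P-P'\|_1.$$
*Consequently, for $\epsilon\in(0,1)$, an estimator that knows $k$ and $\pi_{\min}$ but not the views achieves $\mathrm{err}\le\epsilon$ with probability $0.9$ from $\tilde O(pq\,k^{27}\pi_{\min}^{-4}\epsilon^{-2})$ unlabeled examples.*

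**Running Time.** The estimator in Theorem 2 searches over a net. Quorum trades more samples for less time.

**Theorem 3.** *Suppose that the LFs are binary and the three views given to Algorithm 1 partition them and are $\Delta$-matched. For $\epsilon\in(0,1)$, the algorithm achieves $\mathrm{err}\le\epsilon$ with probability $0.9$ using $p^{O(\log(1/\pi_{\min}))}\mathrm{poly}(1/\epsilon)$ examples and arithmetic operations.*

**Corollary 1.** *Consider conditionally independent unipolar LFs with known targets.*

*(a) If every class has $3\lceil C_0/\gamma^2\rceil$ LFs, all with margin $\gamma$, then Theorems 2 and 3 apply. For $\epsilon<\gamma$, the names of the classes are recovered too.*

*(b) Suppose that every LF fires at least twice as often on its target as on any other class. If each class receives at least $36C_0+2$ correct votes per example in expectation, then Theorem 2 applies.*

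**Lower Bounds.** A statistical query of tolerance $\tau$ returns the mean of a $[-1,1]$-valued function of the votes to within $\tau$.

**Theorem 4.** *(a) There are absolute constants $a,C>0$ such that the following holds for every large power of two $k$ and every $p\ge C\log^2k$ divisible by three. No algorithm making at most $p^{a\log k}$ queries of tolerance $p^{-a\log k}$ achieves $\mathrm{err}\le1/4$ with probability $0.9$ on all models covered by Theorem 3 with $\pi_{\min}=1/k$.*

*In (b) and (c), the two models have the same firing rates and $r$ unipolar LFs per class. Their class probabilities are at least $1/(2k)$ and differ by $1/k$ in some class.*

*(b) For infinitely many $k$ and every $r$, there are two such models with margin $1/4$ in which every set of at most $(\log k)/8$ LFs has the same joint law.*

*(c) For every $r\ge1$ and $\gamma\le1/(8r^2)$, and infinitely many $k$, there are two such models with margin $\gamma$ that cannot be distinguished with probability $2/3$ from fewer than*
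$$\frac k3\Big(\frac k2\Big)^{\log(1/(8\gamma r^2))/\log(r+1)}$$
*examples.*

By (b), no method based on pairs and triplets of votes, including a one-vs-all use of Firebolt, is consistent on all models in Corollary 1(a). By (c), a polynomial sample bound whose exponent does not depend on $\gamma$ requires $r\ge\gamma^{-\Omega(1)}$.

## 5 CONCLUSION

For conditionally independent LFs, three matched views make a many-class label model learnable from polynomially many examples, provided no class is exceedingly rare. For binary LFs with known views matched in firing rates, quasi-polynomial time and samples suffice. In particular, the number of unipolar LFs needed per class can be bounded in terms of their margin alone, whatever the number of classes.

# Appendix

Appendix A reviews related work, Appendix B proves the results of Section 4, and Appendix C discusses limitations.

## A Related Work

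**Comparison to Label Models.** Jaffe et al. (2015) and Kuang et al. (2022) use second and third moments for two classes. Zhang et al. (2016) treat many classes using three groups of sources whose average confusion matrices have singular values bounded away from zero. Yu et al. (2022) prove generic identifiability for LFs that vote for sets of classes, building on Allman et al. (2009). Our bounds hold at every parameter satisfying the matching condition, including those with low-rank firing rates.

**Comparison to Mixtures of Product Distributions.** The closest antecedents are two exact criteria. Gordon and Schulman (2022) obtain linear independence by counting the coordinates that vary on each subset of components. Lovitz and Petrov (2023) obtain uniqueness of tensor decompositions from a related count. Neither gives polynomial stability, and Example 1 shows that an exact count alone does not give polynomial conditioning.

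Gordon et al. (2024) identify parameters with cost $(1/\zeta)^{O(k)}$ when $2k-1$ coordinates each separate all components by $\zeta$. Chen and Moitra (2019) learn general binary product mixtures in time $p^{O(k^2)}$ for fixed $k$ and accuracy, and prove a $p^{\Omega(\sqrt k)}$ statistical query bound. Bhaskara et al. (2014b) derive polynomial identifiability from assumed robust rank. Our Lemma 4 is an argument of that familiar kind, and Theorem 1 supplies its hypothesis.

**Comparison to Clustering.** For Gaussian mixtures, separation $o(\sqrt{\log k})$ can force superpolynomial sample complexity (Regev and Vijayaraghavan, 2017). Separation of order $\sqrt{\log k}$ allows quasi-polynomial algorithms (Hopkins and Li, 2018; Kothari et al., 2018). The matching condition permits constant separation.

We borrow two ideas from this literature. Liu and Li (2022) reduce variance by projecting tensor features onto the span of the component means. Diakonikolas et al. (2022) filter differences of pairs using low-degree polynomials, which motivates (1). Theorem 4(a) adapts the parity argument of Blum et al. (1994).

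## B Extended Theoretical Results

### B.1 Auxiliary Lemmas

Let $\mathrm{BC}=\sum_x\sqrt{P_c^B(x)P_o^B(x)}=\prod_{j\in B}(1-h_{\{j\}}(c,o)/2)$. Let $\mathrm{TV}$ be half the $\ell_1$ distance between these two laws. The standard inequalities $1-\mathrm{BC}\le\mathrm{TV}\le\sqrt{1-\mathrm{BC}^2}$ give
$$\mathrm{BC}\le e^{-h_B(c,o)/2},\qquad 1-e^{-h_B(c,o)/2}\le\mathrm{TV}\le\sqrt{h_B(c,o)}.\tag{3}$$

We also use two published results.

**Lemma 1** (Minimum distance estimation; Devroye and Lugosi, 2001, Chapter 6). *Given $N\ge2$ candidate distributions and $n$ samples from $P$, one can select a candidate whose $\ell_1$ distance from $P$ is, with probability $0.9$, at most three times the best distance plus $O(\sqrt{(\log N)/n})$.*

**Lemma 2** (Stable tensor decomposition; Bhaskara et al., 2014a, Theorem 2.3). *Let $\mathcal T=\sum_{c=1}^ku_c\otimes v_c\otimes w_c$. Suppose that each factor matrix has at most $Q$ rows, entries in $[-1,1]$, and $k$-th singular value at least $1/Q$. Given $\mathcal T$ to entrywise accuracy $1/\mathrm{poly}(Q/\epsilon)$, a randomized algorithm returns its rank-one terms, up to order, with entrywise error $\epsilon$. It takes $\mathrm{poly}(Q/\epsilon)$ time and succeeds with probability $0.99$.*

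### B.2 Conditioning of a Matched View

Fix a class $c$, its rivals, and their sets $B_o$. Abbreviate $h_B(c,y)$ to $h_B(y)$. Call $y\ne c$ *far* if it is not a rival. We first set aside a small part of each $B_o$.

**Lemma 3.** *There is a set $T\subseteq\bigcup_oB_o$ with $h_{T\cap B_o}(o)\ge8$ for every rival $o$, such that the numbers*
$$\omega_y=\exp\big(4h_T(y)-\tfrac12h_{V\setminus T}(y)\big)$$
*satisfy $\sum_y\omega_y\le k$ and $\sum_{y\text{ far}}\omega_y\le k^{-3}$.*

*Proof.* Let $n_0=C_0/10$. Sort $B_o$ by decreasing $h_{\{j\}}(o)$ and cut it into consecutive runs of $n_0$ LFs, with possibly one shorter run at the end. Independently choose one uniform element from each complete run, and let $T$ collect these elements over all $o$.

Each chosen element carries at least $1/n_0$ of the evidence in the next run. The first run carries at most $2n_0$. Hence $h_{T\cap B_o}(o)\ge C_0/n_0-2=8$ for every choice.

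For $0\le x\le2$, convexity gives $e^{9x/2}\le1+(e^9-1)x/2$. Also $(e^9-1)/(2n_0)\le1/4$. If $j$ is uniform in a complete run $I$, it follows that
$$\mathbb E\,e^{9h_{\{j\}}(y)/2}\le e^{h_I(y)/4}.$$
Multiplying over the runs gives
$$\mathbb E\big[\omega_ye^{h_V(y)/4}\big]=\mathbb E\exp\big(\tfrac92h_T(y)-\tfrac14h_V(y)\big)\le1.$$
Some choice therefore has $\sum_y\omega_ye^{h_V(y)/4}\le k$. This proves both claims, since far classes have $h_V(y)\ge\Theta\ge16\log k$. □

*Proof of Theorem 1.* Normalize $w$ so that $w_c=\|w\|_\infty=1$, and take $T$ from Lemma 3.

**Two Statistics per Rival.** Each LF carries evidence at most 2. We can thus split $T\cap B_o$ into two sets, each with evidence at least 3 between $c$ and $o$. By (3), on each set there is an event whose probability under $o$ exceeds its probability under $c$ by at least $3/4$.

Shift and scale the indicators of these two events to obtain $X_o$ and $X'_o$, with mean 0 under $c$ and mean 1 under $o$. Under every class, all these statistics are independent and have variance at most $4/9<1/2$.

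Put $D_{oy}=\mathbb E_yX_o$ and $D'_{oy}=\mathbb E_yX'_o$. Applying the upper bound in (3) on each set and using $(4/3)^2\le2$ gives
$$\sum_o\big(D_{oy}^2+D_{oy}'^2\big)\le2h_T(y).\tag{4}$$

**Cancelling the Rivals.** Define the independent random vectors
$$\mathbf a=\bigotimes_o(1,X_o),\qquad \mathbf b=\bigotimes_o(1,-X'_o),$$
with means $\mathbf a_y$ and $\mathbf b_y$ under class $y$. Let $\Pi$ be the orthogonal projection onto the span of $\mathbf a_1,\dots,\mathbf a_k$, and set $f=\mathbf a^\top\Pi\mathbf b$. Then
$$\mathbb E_yf=\mathbf a_y^\top\mathbf b_y=\prod_o(1-D_{oy}D'_{oy}).$$
This equals 1 for $y=c$ and 0 for every rival. By (4), its absolute value is at most $e^{h_T(y)}$ for every class.

**Bounding the Second Moment.** For $0\le v\le1/2$,
$$\begin{pmatrix}1&D\\D&D^2+v\end{pmatrix}\preceq(1+2D^2)I,$$
because the difference has nonnegative diagonal and determinant $2D^2(1+D^2-v)-D^2\ge0$.

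The matrix $\mathbb E_y\mathbf a\mathbf a^\top$ is a tensor product of matrices of this form. Its operator norm is therefore at most $\exp(2\sum_oD_{oy}^2)$, and likewise for $\mathbf b$. Since $\Pi$ has rank at most $k$, (4) yields
$$\mathbb E_yf^2=\operatorname{tr}\big(\Pi\,\mathbb E_y[\mathbf a\mathbf a^\top]\,\Pi\,\mathbb E_y[\mathbf b\mathbf b^\top]\big)\le k\,e^{4h_T(y)}.$$

**Damping Distant Classes.** Let $R=V\setminus T$ and
$$G=\{\lambda_R:\ P_y^R(\lambda_R)\le2kP_c^R(\lambda_R)\text{ for all }y\}.$$
Markov's inequality and a union bound give $P_c(G)\ge1/2$. On $G$ we have $P_y^R\le\sqrt{2kP_y^RP_c^R}$, so (3) gives
$$P_y(G)\le\sqrt{2k}\,e^{-h_R(y)/2}.$$

Set $F=f\,\mathbf 1_G/P_c(G)$. Its two factors use disjoint LFs. Hence $\mathbb E_cF=1$ and $\mathbb E_oF=0$ for rivals, while Lemma 3 gives
$$\sum_{y\text{ far}}|\mathbb E_yF|\le2\sqrt{2k}\,k^{-3}\le\tfrac12,\qquad \sum_y\mathbb E_yF^2\le4k\sqrt{2k}\sum_y\omega_y\le6k^{5/2}.$$

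**Assembling the Bound.** Let $\nu=\sum_yw_yP_y^V$, so that $|\nu|\le\sum_yP_y^V$ pointwise. By Cauchy–Schwarz,
$$\frac14\le\Big(\int F\,d\nu\Big)^2\le\|\nu\|_1\int F^2\,d|\nu|\le6k^{5/2}\|\nu\|_1.\qquad\square$$

### B.3 Parameter Estimation Error

**Lemma 4.** *Suppose that three views partition the LFs, and that each satisfies $\|\sum_cw_cP_c^V\|_1\ge\|w\|_\infty/K$ for all $w$. Then every $k$-class model with conditionally independent LFs has*
$$\mathrm{err}\le112\,k^3K^4\pi_{\min}^{-2}\|P-P'\|_1.$$

*Proof.* Put $\delta=\|P-P'\|_1$ and $\eta=8k^2K^3\delta/\pi_{\min}^2$. Note that $K\ge1$. Since $\mathrm{err}\le2$, we may assume $7kK\eta\le1$.

By Hahn–Banach, there are functions $f_c$ of view 1 and $g_c$ of view 2, bounded by $K$, with $\mathbb E_yf_c=\mathbb E_yg_c=\mathbf 1\{y=c\}$. Using primes for the second model, define the $k\times k$ matrices
$$A_{cy}=\pi'_y\,\mathbb E'_yf_c,\qquad H_{yo}=\mathbb E'_yg_o/\pi_o.$$
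For a $[0,1]$-valued function $\varphi$ of view 3, put $\Phi=\operatorname{diag}(\mathbb E_c\varphi)$ and $\Phi'=\operatorname{diag}(\mathbb E'_y\varphi)$. Let $\|\cdot\|$ be the maximum absolute row sum.

**Matching the Classes.** Comparing the means of $f_cg_o\varphi$ in the two models gives
$$\|A\Phi'H-\Phi\|\le\xi:=kK^2\delta/\pi_{\min}\le\tfrac12.$$
Taking $\varphi=1$ shows that $H$ is invertible, with $H^{-1}=(AH)^{-1}A$. As $\|A\|\le K$, we have $\|H^{-1}\|\le2K$. Now
$$(A\Phi'-\Phi A)H=(A\Phi'H-\Phi)-\Phi(AH-I),$$
so $|A_{cy}|\,|\mathbb E'_y\varphi-\mathbb E_c\varphi|\le4K\xi$ for all $c$ and $y$.

Row $c$ of $A$ sums to at least $\pi_c-K\delta\ge\pi_{\min}/2$. Choose $\sigma(c)$ with $A_{c,\sigma(c)}\ge\pi_{\min}/(2k)$. Then $P_c$ and $P'_{\sigma(c)}$ are within total variation $\eta$ on view 3. Exchanging views 2 and 3 leaves $A$ unchanged, so the same holds on view 2.

Starting instead from view 2 gives a map $\sigma'$ with this property on views 1 and 3. Distinct true classes are at $\ell_1$ distance at least $1/K>4\eta$ on view 3. Hence both maps are permutations, and $\sigma(c)=\sigma'(o)$ forces $c=o$. Thus $\sigma=\sigma'$.

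**Assembling the Bound.** Relabel by $\sigma$. Independence of the views gives $\|P_c-P'_c\|_1\le6\eta$. Therefore
$$\Big\|\sum_c(\pi_c-\pi'_c)P_c\Big\|_1\le\delta+6\eta\le7\eta.$$
The hypothesis on any one view now gives $\|\pi-\pi'\|_1\le7kK\eta$. □

*Proof of Theorem 2.* The first claim follows from Theorem 1 and Lemma 4 with $K=24k^{5/2}$.

For the second, let $\delta$ be a small constant times $\epsilon\pi_{\min}^2/k^{13}$. Rounding $\pi$ and every $P_{jc}$ gives a $\delta$-net of all $k$-class vote distributions, with logarithmic size $O(pqk\log(pqk/\delta))$. By Lemma 1, $\tilde O(pqk/\delta^2)$ examples select a model with $\|P-P'\|_1=O(\delta)$. Apply the first claim. □

### B.4 Running Time of Quorum

The test in Appendix B.2 depends on unknown parameters. We show that the features (2) span an adequate substitute.

Fix a $\Delta$-matched view. Assume that step 1 of Algorithm 1 succeeded, and write $s=s_{\hat\Lambda}$ and $\bar s=\bar s_{\hat\Lambda}$.

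**Lemma 5.** *Let $x\sim P_y^V$ and $x'\sim P_c^V$ be independent. If $y=c$, then $\mathbb E\,s(x-x')\ge7/8$. Otherwise, with $d^2=\Delta_V(c,y)$,*
$$\mathbb E\,\bar s(x-x')\le18\,\pi_{\min}^{-2}\,(512t/d^2)^t.$$

*Proof.* Since $\mathcal L(0)=1$, we have $\operatorname{tr}\hat\Lambda\le1/8$. If $y=c$, the coordinates of $z=x-x'$ are independent, centered, and bounded by 1. Thus $\mathbb E\phi\phi^\top\preceq I$, which proves the first claim.

For the second, we may assume $\rho=d^2/(8t)\ge1$, since otherwise the bound exceeds 1. Put $D=\mathbb Ez$. Greedily choose $4t$ disjoint sets $G_i$ with $\|D_{G_i}\|^2\ge\rho$. This is possible because each uses less than $2\rho$ of the total $d^2$. The linear forms
$$\ell_i(z)=2\langle D_{G_i},z_{G_i}\rangle/\|D_{G_i}\|^2$$
are independent, with mean 2 and variance at most $2/\rho$. By Chebyshev's inequality and a union bound, at least $t$ of them are below 1 with probability at most
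$$\tbinom{4t}{t}(2/\rho)^t\le(32/\rho)^t.$$

Each product of $t$ distinct forms is linear in $\phi(z)$, with squared coefficient norm at most $(4/\rho)^t$. Hence there is $\Lambda'\succeq0$ with
$$\phi(z)^\top\Lambda'\phi(z)=\sum_{|I|=t}\prod_{i\in I}\ell_i(z)^2,\qquad \operatorname{tr}\Lambda'\le(64/\rho)^t.$$
If fewer than $t$ forms are below 1, then at least $t$ forms remain at least 1 after any $2t$ coordinates change. In that case $\bar s_{\hat\Lambda+\Lambda'}(z)=0$.

Adding $\Lambda'$ never increases $\bar s$, and the pair $(y,c)$ has weight at least $\pi_{\min}^2$ in (1). Near-optimality of $\hat\Lambda$ therefore gives
$$\mathbb E\,\bar s(x-x')\le(32/\rho)^t+\pi_{\min}^{-2}\big(16(64/\rho)^t+p^{-t}\big).$$
The claim follows from $d^2\le p$. □

**Lemma 6.** *Fix $c$. With probability at least $1/2$ over $x'\sim P_c^V$, some linear combination $F$ of the features (2), with coefficient $\ell_1$ norm at most $2p^t$, satisfies*
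$$|1-\mathbb E_cF|+\sum_{y\ne c}|\mathbb E_yF|\le\tfrac12.$$

*Proof.* Put $g(x)=s(x-x')$, $\bar g(x)=\bar s(x-x')$, and $D_{jy}=M_{jy}-M_{jc}$. For each rival $o$, let $\beta_o=\Delta_{B_o}(c,o)\ge C_0$ and
$$Z_o=\sum_{j\ne l\in B_o}D_{jo}^2D_{lo}^2\ge\beta_o(\beta_o-1).$$

**Cancelling the Rivals.** Let $\mathcal A^o_{jl}$ be the operator that averages a function over $x_j$ and $x_l$, drawn from their laws under class $o$. Define
$$\mathcal K_o\varphi=\frac1{Z_o}\sum_{j\ne l\in B_o}D_{jo}D_{lo}\,(x_j-M_{jc})(x_l-M_{lc})\,\mathcal A^o_{jl}\varphi.$$
These operators commute, because the sets $B_o$ are disjoint. Since $\mathcal A^o_{jl}\varphi$ does not depend on $x_j$ or $x_l$, every $\varphi$ satisfies
$$\mathbb E_c\mathcal K_o\varphi=0,\qquad \mathbb E_o\mathcal K_o\varphi=\mathbb E_o\varphi.\tag{5}$$
For a set $I$ of rivals, write $\mathcal K_I=\prod_{o\in I}\mathcal K_o$. Take
$$F=\sum_{|I|\le t}(-1)^{|I|}\mathcal K_Ig.$$

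This is a linear combination of the features (2). By Cauchy–Schwarz, expanding $\mathcal K_o$ multiplies the coefficient norm by at most $4|B_o|/(C_0-1)\le|B_o|$. The total norm is therefore at most $\sum_{i\le t}p^i\le2p^t$. By (5), $\mathbb E_cF=\mathbb E_cg$.

**Bounding the Truncation Error.** Fix $y\ne c$, and put $d^2=\Delta_V(c,y)$ and $L=d^2/(C_0-1)$. Cauchy–Schwarz gives
$$\frac1{Z_o}\sum_{j\ne l\in B_o}|D_{jo}D_{lo}D_{jy}D_{ly}|\le\frac{\Delta_{B_o}(c,y)}{C_0-1}.$$
The right sides sum over $o$ to at most $L$. Averaging $g$ over at most $2t$ coordinates gives a function between 0 and $\bar g$. Expanding $\mathcal K_I$ and using independence, we obtain for $i\le t$
$$\sum_{|I|=i}|\mathbb E_y\mathcal K_Ig|\le\frac{L^i}{i!}\,\mathbb E_y\bar g.\tag{6}$$

If $y$ is a rival, (5) shows that the terms $I$ and $I\cup\{y\}$ cancel in expectation whenever $y\notin I$ and $|I|<t$. Only terms of size $t$ remain. By (6) and Lemma 5,
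$$\mathbb E_{x'}|\mathbb E_yF|\le18\pi_{\min}^{-2}\Big(\frac{512e}{C_0-1}\Big)^t.$$

If $y$ is not a rival, then $d^2\ge\Theta\ge10^4t$. With $\mu=1+L/t$, we have $\sum_{i\le t}L^i/i!\le\mu^te^{L/\mu}\le(e\mu)^t$. Hence
$$\mathbb E_{x'}|\mathbb E_yF|\le18\pi_{\min}^{-2}\Big(512e\Big(\frac t{d^2}+\frac1{C_0-1}\Big)\Big)^t.$$

Both bounds are at most $18\pi_{\min}^{-2}2^{-t}$. Their sum over $y\ne c$ is at most $18\pi_{\min}^9<1/8$. Lemma 5 also gives $\mathbb E_{x'}|1-\mathbb E_cF|\le1/8$. Markov's inequality completes the proof. □

*Proof of Theorem 3.* A minimizer of (1) has trace at most $1/16$. On that convex set, the sample loss is $O(p^t)$-Lipschitz in Frobenius norm. A subgradient can be computed in $p^{O(t)}$ time by enumerating the changes to $z$.

Projected stochastic subgradient descent with averaging has expected suboptimality $O(p^t/\sqrt n)$ after $n$ steps (Nemirovski et al., 2009). Thus step 1 succeeds in all views with probability $0.99$, using $p^{O(t)}$ time and samples.

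For each class, a reference example satisfies the conclusion of Lemma 6 with probability at least $\pi_{\min}/2$. With probability $0.99$, step 2 finds one for every class and view.

Let $U_i$ have columns $\mathbb E_y\psi_i$. Applying Lemma 6 to a class with largest $|w_c|$ gives
$$\|U_iw\|_\infty\ge\|w\|_\infty/(4p^t).$$
So $U_i$ has $p^{O(t)}$ rows, entries in $[0,1]$, and $k$-th singular value at least $1/(4p^t\sqrt k)$. By conditional independence,
$$\mathbb E[\psi_1\otimes\psi_2\otimes\psi_3]=\sum_c\pi_c\,(U_1)_c\otimes(U_2)_c\otimes(U_3)_c.$$

Absorb $\pi_c$ into the third factor, noting that $k\le1/\pi_{\min}\le p^t$. Hoeffding's inequality and Lemma 2 recover every $\pi_c$ and $\pi_cM_{jc}$ to within $\epsilon\pi_{\min}/(10p)$, using $p^{O(t)}\mathrm{poly}(1/\epsilon)$ time and samples. Since $\|P_c-\hat P_c\|_1\le2\sum_j|M_{jc}-\hat M_{jc}|$, this gives $\mathrm{err}\le\epsilon$. The failure probabilities sum to less than $0.1$. □

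*Proof of Corollary 1.* For (a), divide the LFs of each class equally among three views. In each view, let $B_o$ consist of the LFs for $o$. Then $\Delta_{B_o}(c,o)\ge C_0$ for every $c\ne o$. If $\epsilon<\gamma$, every firing rate has error below $\gamma/2$. The component on which an LF has the largest estimated rate is therefore its target.

For (b), an LF $j$ with target $o$ satisfies
$$h_{\{j\}}(c,o)\ge(1-2^{-1/2})^2M_{jo}\ge M_{jo}/12.$$
Greedily split the LFs for $o$ into three sets, each with $\sum_jM_{jo}\ge12C_0$. The resulting views are $h$-matched. □

### B.5 Lower Bounds

*Proof of Theorem 4(a).* Let $k=2^d$, identify the classes with $\mathbb F_2^d$, and give them equal probability. Put $L=4C_0d$. Each view has $p/3$ LFs. Of these, $L$ are informative and equal $\langle v_j,y\rangle$ modulo 2, and the others are fair coins.

Choose the $3L$ vectors $v_j$ uniformly. The probability that two classes differ on fewer than $L/4$ LFs in some view is at most $3\cdot2^de^{-L/8}$. The probability that a nonempty set of at most $\alpha d$ vectors sums to zero is at most $(12eC_0/\alpha)^{\alpha d}2^{-d}$.

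For a small absolute $\alpha>0$ and large $d$, we can fix vectors for which neither event occurs. There are then no rivals, so all views are $\Delta$-matched.

Place the informative LFs at uniformly random positions within their views. Let $U$ be uniform on $\{0,1\}^p$, and let $\hat f$ be the Fourier coefficients of a query $f$ under $U$. Then $\mathbb E_Pf-\mathbb E_Uf$ is the sum of $\hat f$ over the positions of the nonempty zero-sum sets of vectors.

There are at most $2^{3L}$ such sets. Each occupies any given set of positions with probability at most $(3L/p)^{\alpha d}$. Cauchy–Schwarz and Parseval's identity give
$$\mathbb E\big(\mathbb E_Pf-\mathbb E_Uf\big)^2\le2^{6L}(3L/p)^{\alpha d}\le p^{-\alpha d/4},$$
provided $p\ge C\log^2k$ for a large enough $C$.

Answer every query with $\mathbb E_Uf$. For $p^{\alpha d/16}$ queries of tolerance $p^{-\alpha d/16}$, all answers are valid except with probability $p^{-\alpha d/16}<0.1$. The output obtained from these answers is independent of the placement. But an output with $\mathrm{err}\le1/4$ identifies the informative LFs, and their positions can be guessed with probability at most $1/2$. □

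*Proof of Theorem 4(b).* For large $N$, choose $k=\lceil e^{N/8}\rceil$ words of $\{0,1\}^N$ at pairwise Hamming distance at least $N/4$. Greedy packing and Hoeffding's inequality show that they exist. Use these words as the classes.

Let each LF for class $c$ fire on class $y$ with probability $1-\operatorname{dist}(c,y)/N$. Its margin is $1/4$, and its rate is affine in the bits of $y$.

The probability of any pattern on at most $N/50$ LFs is thus a polynomial of degree at most $N/50$ in $y$. On the cube, these polynomials form a space of dimension at most $(50e)^{N/50}<k$. Choose $w$ orthogonal to this space, with $\|w\|_\infty=1$.

Then $\sum_yw_y=0$, and the class balances $\pi^\pm_y=(1\pm w_y/2)/k$ give identical laws on all such sets of LFs. Finally, $(\log k)/8\le N/50$ for large $N$. □

*Proof of Theorem 4(c).* Let $\mathsf B_m$ be the law of $r$ independent bits with mean $m$. Its entries are polynomials of degree at most $r$ in $m$. Lagrange interpolation at the points $m_i=(1+\cos(i\pi/r))/4\in[0,1/2]$, for $0\le i\le r$, gives
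$$\mathsf B_{1/2+\gamma}=\mathsf B_{1/2}+\sum_{i=0}^ra_i\mathsf B_{m_i}.$$

The interpolation weights at $1/2+\gamma$ alternate in sign, and the weight of $m_0=1/2$ is at least 1. Their absolute values sum to the Chebyshev value $\mathsf T_r(1+4\gamma)$. Therefore
$$\alpha:=\sum_i|a_i|=\mathsf T_r(1+4\gamma)-1\le e^{4\gamma r^2}-1\le8\gamma r^2\le1.$$

Take two trees of depth $L$ in which each internal node has children indexed by $0,\dots,r$. The internal nodes are the classes, so $k\le2(r+1)^L$. Each class has its own $r$ LFs.

For a node $v$, define a product law $Q_v$ as follows. The LFs of a strict ancestor fire at rate $m_i$ if the path to $v$ passes through its child $i$. All other LFs fire at rate $1/2$. For a class $v$, obtain $P_v$ from $Q_v$ by raising its own LFs to rate $1/2+\gamma$. Every LF then has margin $\gamma$, and
$$P_v=Q_v+\sum_ia_iQ_{vi}.$$

Give the two roots weights $+1$ and $-1$, and set $w_{vi}=-a_iw_v$. The roots have the same law $Q$, so the sum telescopes:
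$$\sum_{v\text{ internal}}w_vP_v=-\sum_{v\text{ leaf}}w_vQ_v.$$
The right side has $\ell_1$ norm at most $2\alpha^L$. The class weights sum to zero by symmetry and have maximum absolute value 1.

The class balances $\pi^\pm_v=(1\pm w_v/2)/k$ therefore give vote distributions within total variation $\alpha^L/k$. Distinguishing them with probability $2/3$ requires at least $k\alpha^{-L}/3$ examples. Substituting $L\ge\log(k/2)/\log(r+1)$ proves the claim. □

## C Discussion

**Limitation.** The constant $C_0$ and the exponents in Theorem 2 are large. The results describe scaling in $k$ and do not give practical sample sizes, and we report no experiments. Conditional independence is assumed throughout, apart from the known groups allowed in Section 3.4.

Theorems 2 and 3 use different estimators. We have not achieved polynomial sample size and quasi-polynomial time with a single algorithm. The hard models in Theorem 4(a) are not unipolar models with a margin, so polynomial time remains possible in the setting of Corollary 1. It also remains open whether three LFs per class suffice with a polynomial sample bound whose exponent depends on the margin.
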